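# Which Question Should an Untrusted Recommender Ask? Sharp Thresholds for Locally Private Item Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** What is the best question to put to users who do not trust you? Banerjee, Hegde and Massoulié clustered $N$ items under local differential privacy using $O(N^2\log N/w)$ users with $w$ ratings each, by asking every user whether she likes some item of a random set. We study the leading constant when $1\ll w\ll N$.

When users form one class and hold only their lists of liked items, we find the exact recovery threshold at every privacy level $\epsilon$. The lower bound covers all interactive protocols, and three rounds of the same "any of these?" question attain it. For separable bipartite blockmodels and small $\epsilon$, the threshold lies between $4e$ and $4\pi$ times $VN^2\ln N/(w\epsilon^2)$, where $V$ is the value of a semidefinite program. Both constants occur. When likes and dislikes are balanced, the optimal question is a weighted majority.

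## 1. Introduction

Under local differential privacy (local-DP), a recommender sees only randomized answers. Since each user has rated few items, most questions about specific items are wasted. The MaxSense algorithm of Banerjee, Hegde and Massoulié [5] avoids this by asking for the OR of a user's ratings over about $N/w$ random items. They proved it optimal up to a logarithmic factor among non-adaptive algorithms, for $w=o(N^{1/3})$.

Bounds on the order of growth cannot say whether OR is the right question. A random majority achieves the same order, and sketches of that kind are optimal for private mean estimation [4]. We therefore ask: *is the MaxSense question exactly optimal, and how many users does the best protocol need?*

### 1.1 Our Results

Let $C^*N^2\ln N/w$ be the number of users needed to recover every item label. In the model of [5], a user of class $k$ likes a rated item of cluster $\ell$ with probability $b_{k\ell}$, and cluster $\ell$ holds a fraction $\beta_\ell$ of the items. MaxSense treats disliked and unrated items alike, so we begin with users who hold only their likes.

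**Informal Theorem 1 (Theorem 2).** *With one user class and likes only, for every $\epsilon>0$,*
$$C^*=\frac{2}{\Gamma}\sum_\ell\frac{\beta_\ell b_\ell}{\Delta_\ell^2},\qquad \Gamma=\frac{(1-2\lambda)^2}{4\lambda}.$$
*Here $\Delta_\ell=\min_{\ell'\ne\ell}|b_\ell-b_{\ell'}|$, and $\lambda\in(0,\frac12)$ solves $(1-2\lambda)e^\lambda=1-e^{-\epsilon}$. Below this threshold every interactive protocol fails with probability tending to one. Above it, three rounds of OR sketches succeed.*

We have $\Gamma\sim\epsilon^2/(2e)$ as $\epsilon\to0$, and $\Gamma\sim e^\epsilon/4$ as $\epsilon\to\infty$. Next we allow dislikes and several user classes.

**Informal Theorem 2 (Theorem 3).** *For every blockmodel satisfying the separability condition of [5],*
$$4e-O(\epsilon)\le\epsilon^2C^*/V\le4\pi+O(\epsilon),$$
*where $V$ is given by (1). With dislikes available, the ratio tends to $4\pi$ as $\epsilon\to0$ and all $b_{k\ell}\to\frac12$.*

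Thus for small $\epsilon$ we locate the threshold of the general model within a factor $\pi/e<1.16$. We do not determine its position inside this interval for all $b$.

Finally, [5] asks whether adaptivity helps.

**Informal Theorem 3 (Theorem 4).** *In the setting of Informal Theorem 1 with two clusters, making the expected number of errors vanish takes exactly four times as many users without adaptivity as with it.*

**Techniques:** We bound the total sensitivity of a private sketch to the item labels by an extremal problem for infinitely divisible laws. Its solution is Poisson in general, which corresponds to OR. For symmetric laws and small $\epsilon$ it is Gaussian, which corresponds to majority. Averaging likelihood ratios with weights from the dual of (1) turns these bounds into a converse with no loss in the constant. The algorithms spend almost all their users verifying a rough labelling.

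### 1.2 Related Work

**Rates under local privacy:** Interactive lower bounds appear in [1, 9], and Fisher information bounds in [6]. Acharya, Liu and Sun [2] give the rates for distribution estimation with several samples per user, including the order $e^\epsilon$. These results hold up to constant factors.

**Exactly optimal mechanisms:** With one item per user, subset selection has the optimal constant [12, 16]. For unit vectors, see [4]. Our OR release is a variant of the PrivSet and Wheel mechanisms [13, 14], and our majority sketch descends from the halfspace mechanism of [8]. Guessing and then verifying is an idea of [7, 15]. Our contribution is the matching converse and the resulting thresholds.

**Extremal inequalities:** Lemma 1 below is stated by Li and Prokhorov [10]. Its dual form (2) concerns the sum of squared degrees of a dense hypergraph, a problem solved for graphs in [3] and treated in every rank in [11]. We claim no novelty for these two statements. Since our constants depend on them, we include independent proofs.

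## 2. Preliminaries

### 2.1 The Bipartite Stochastic Blockmodel

Item labels $z_1,\dots,z_N\in[L]$ are i.i.d. with law $\beta$, and user classes in $[K]$ are i.i.d. with law $\alpha$. Both laws have full support, and $L\ge2$. A user rates each item independently with probability $p=w/N$. Thus $w$ is her mean number of ratings, whereas [5] fixes the number.

A rating $R_i$ by a user of class $k$ is Bernoulli$(b_{kz_i})$. The matrix $b$ has entries in $(0,1)$, distinct rows and distinct columns. We consider two kinds of data:

- **Likes:** the user knows only which items she rated 1. Put $v_{k\ell}=b_{k\ell}$ and $r_{k\ell}=0$.
- **Ratings:** she knows her rated items and their ratings. Put $v_{k\ell}=b_{k\ell}(1-b_{k\ell})$ and $r_{k\ell}=b_{k\ell}$.

In both cases $\mathbb E(R_i-r_{kz_i})^2=v_{kz_i}$.

The parameters $\alpha,\beta,b,\epsilon$ are fixed and known, while $w\to\infty$ and $w=o(N)$. We condition throughout on the cluster sizes satisfying $N_\ell=(\beta_\ell+o(1))N$, which fails with probability $N^{-\omega(1)}$.

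Let $U_0=N^2\ln N/w$. We define $C^*$ as the infimum of those $C$ for which some $\epsilon$-local-DP protocol with $CU_0$ users outputs $z$ with probability tending to one.

Put $y_\ell=(\alpha_kb_{k\ell})_{k\in[K]}$ and $g_{\ell\ell'}=y_\ell-y_{\ell'}$. Optimizing over $K\times K$ matrices, define
$$V=\min\Big\{\max_k\sum_\ell\beta_\ell v_{k\ell}\Sigma_\ell(k,k)\ :\ \Sigma_\ell\succeq0,\ \ g_{\ell\ell'}^\top\Sigma_\ell\,g_{\ell\ell'}\ge1\ \text{ for all }\ell\ne\ell'\Big\}.\tag{1}$$
For $K=1$ this is $V=\sum_\ell\beta_\ell v_\ell/\Delta_\ell^2$.

The model is *separable* if, for some $\theta>0$, the numbers
$$\mu_\ell=\sum_k\alpha_kb_{k\ell}\,e^{-\theta\sum_j\beta_jb_{kj}}$$
are distinct. This is the condition $\delta_{\min}>0$ of [5], and it always holds when $K=1$.

### 2.2 Differential Privacy

Users may be queried adaptively and repeatedly. Given the public coins, the probability of a (discrete) transcript $\tau$ factorizes as $\prod_uF_{u,\tau}(x_u)$, where $x_u$ is the data of user $u$. The protocol is $\epsilon$-local-DP if $F_{u,\tau}(x)\le e^\epsilon F_{u,\tau}(x')$ for every possible transcript and all $u,x,x'$. After rescaling, each factor takes values in $[1,e^\epsilon]$.

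We write $c=1/(1-e^{-\epsilon})$ and $\hat\epsilon=\tanh(\epsilon/2)$. To *release* a sign $\sigma$ is to send $S\in\{\pm1\}$ with mean $\hat\epsilon\sigma$. This is $\epsilon$-DP.

### 2.3 Preliminaries from Probability

**Lemma 1.** *If $S$ is a sum of $n$ i.i.d. centred variables, then $\mathbb ES_+\le\kappa_n\|S\|_2$, where $\kappa_n^2=\frac12(1-\frac1{2n})^{2n-1}$.*

The proof is in Appendix A. Define
$$\Gamma_n=\max_{0\le\rho\le1}\frac{n\rho(1-\rho)^{2n-1}}{(c-(1-\rho)^n)^2},\qquad\Gamma=\max_{\lambda>0}\frac{\lambda}{(ce^\lambda-1)^2}.$$
Differentiation gives the formula for $\Gamma$ in Section 1.1. The first maximum is attained at some $\rho\le1/(2n)$, so $\Gamma_n\to\Gamma$.

## 3. Local-DP with Interaction: Lower Bounds

### 3.1 The Sensitivity of a Private Sketch

**Lemma 2.** *Let $S$ be centred and infinitely divisible, with finite variance. Every random variable $F\in[1,e^\epsilon]$ satisfies $\mathbb E[FS]\le\sqrt\Gamma\,\|S\|_2\,\mathbb EF$.*

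*Proof.* Let $f\in[0,1]$ be a symmetric function of i.i.d. variables $X_1,\dots,X_n$. Put $a=\mathbb Ef$, $g(x)=\mathbb E[f\mid X_1=x]$ and $W=n\operatorname{Var}g(X_1)$. We first show that
$$W\le\Gamma_n(c-a)^2.\tag{2}$$
For $Y=\sum_j(g(X_j)-a)$, Lemma 1 gives
$$W=\mathbb EY^2=\mathbb E[fY]\le\mathbb EY_+\le\kappa_n\sqrt W.$$
Hence $W\le n\rho_0(1-\rho_0)^{2n-1}$, where $\rho_0=1/(2n)$. This proves (2) when $a\le(1-\rho_0)^n$.

Otherwise write $a=(1-\rho)^n$ with $\rho<\rho_0$. Attach to each $X_j$ an independent Bernoulli mark of mean $q=(1-\rho_0)/(1-\rho)$, and multiply $f$ by all the marks. The new function has mean $(1-\rho_0)^n$, and for it the bound just proved reads
$$q^{2n-1}\,\mathbb Eg^2\le(1-\rho_0)^{2n-1}.$$
So $\mathbb Eg^2\le(1-\rho)^{2n-1}$, that is, $W\le n\rho(1-\rho)^{2n-1}$. This proves (2).

Now write $S=X_1+\dots+X_n$ with i.i.d. summands, and $\mathbb E[F\mid S]=(e^\epsilon-1)(c-f)$. Cauchy–Schwarz gives $|\mathbb E[fS]|\le\sqrt W\|S\|_2$. Apply (2) and let $n\to\infty$. ∎

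Fix $z$, and let $F\in[1,e^\epsilon]$ be a function of one user's data. With $\mathbb E_k$ denoting expectation for class $k$, define $D_i\in\mathbb R^K$ by
$$D_i(k)=\mathbb E_k[F\mid i\text{ rated }1]-\mathbb E_k[F\mid i\text{ rated }0].$$

**Lemma 3.** *Uniformly in $z$, $F$ and $k$,*
$$p\sum_iv_{kz_i}D_i(k)^2\le(\gamma+o(1))(\mathbb EF)^2,$$
*where we may take:*

- *(a) $\gamma=\Gamma$, if $K=1$;*
- *(b) $\gamma=e^{2\epsilon}\Gamma$, in general;*
- *(c) $\gamma=\frac14(e^\epsilon-1)^2(\sqrt{2/\pi}+\sqrt\zeta)^2$, for ratings data with all $|2b_{k\ell}-1|\le\zeta$.*

*Proof.* Work under class $k$ and call the left side $\sigma^2$. Let $I_i$ indicate that $i$ is rated, and put
$$J_i=D_i(k)(R_i-r_{kz_i}),\qquad S=\sum_i(I_iJ_i-p\,\mathbb EJ_i).$$
With $b=b_{kz_i}$, the covariance of $F$ and $I_iJ_i$ is $pb(1-b)D_i(k)^2$ for ratings and $pb(1-pb)D_i(k)^2$ for likes. In both cases $\mathbb E_k[FS]\ge(1-p)\sigma^2$.

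Realize $I_i$ as $\mathbf 1\{M_i\ge1\}$, where $M_i$ is Poisson with mean $p'=-\ln(1-p)$. Replace $I_iJ_i$ by a sum of $M_i$ independent copies of $J_i$, the first being $J_i$ itself, and centre. The result $\tilde S$ is infinitely divisible with variance $(p'/p)\sigma^2$, and
$$\mathbb E(\tilde S-S)^2\le\sum_i\mathbb E(M_i-1)_+^2\,\mathbb EJ_i^2=O(p)\sigma^2.$$
Therefore
$$(1-p)\sigma^2\le\mathbb E_k[F\tilde S]+O(\sqrt p)\,\sigma.\tag{3}$$
Lemma 2 gives (a). It also gives (b), because $\mathbb E_kF\le e^\epsilon\,\mathbb EF$.

For (c), consider an item with $b\le\frac12$; the other case is symmetric. Let $M^+$ count its likes in $\tilde S$. Split its dislikes into independent Poisson counts $M^-$ and $M^0$, with means $p'b$ and $p'(1-2b)$. Its contribution to $\tilde S$ is $D_i(k)$ times
$$\tfrac12(M^+-M^-)+\big[(\tfrac12-b)(M^++M^-)-bM^0\big].$$
Both terms are centred. Their variances are $p'b/2\le p'b(1-b)$ and $p'b(1-2b)/2\le\zeta p'b(1-b)$.

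Summing over items gives $\tilde S=S_0+S_1$, where $S_0$ is symmetric compound Poisson, $\|S_0\|_2\le\|\tilde S\|_2$ and $\|S_1\|_2\le\sqrt\zeta\|\tilde S\|_2$. Since $1-\cos x\le x^2/2$, the characteristic function $\varphi$ of $S_0$ is at least $\exp(-t^2\|S_0\|_2^2/2)$. Hence
$$\mathbb E|S_0|=\frac2\pi\int_0^\infty\frac{1-\varphi(t)}{t^2}\,dt\le\sqrt{2/\pi}\,\|S_0\|_2.$$
Now use (3), together with $\mathbb E_k[F\tilde S]\le\frac12(e^\epsilon-1)\mathbb E|\tilde S|$ and $\mathbb EF\ge1$. ∎

### 3.2 Sample-Complexity under Local-DP

**Theorem 1.** *Let $\gamma$ be as in Lemma 3, and let $C<2V/\gamma$. Every $\epsilon$-local-DP protocol with $CU_0$ users recovers $z$ with probability $o(1)$.*

*Proof.* By the minimax theorem applied to (1), there is a probability vector $(\omega_{\ell\ell'})_{\ell\ne\ell'}$ such that all positive semidefinite $\Sigma_1,\dots,\Sigma_L$ satisfy
$$\sum_{\ell\ne\ell'}\omega_{\ell\ell'}\,g_{\ell\ell'}^\top\Sigma_\ell\,g_{\ell\ell'}\le\frac1V\max_k\sum_\ell\beta_\ell v_{k\ell}\Sigma_\ell(k,k).\tag{4}$$

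Fix $z$ and the public coins. A *flip* changes one label $z_i=\ell$ to $\ell'$. Give it weight $\omega_{\ell\ell'}/N_\ell$, and write $\langle\cdot\rangle$ for the weighted average over flips.

For $F=F_{u,\tau}$, a flip multiplies $\mathbb EF$ by $1+\delta_u$, where
$$\delta_u=-p\,g_{\ell\ell'}^\top D_i/\mathbb EF=O(p).$$
Apply (4) to $\Sigma_\ell=N_\ell^{-1}\sum_{i:z_i=\ell}D_iD_i^\top/(\mathbb EF)^2$. By Lemma 3, for every transcript,
$$\sum_u\langle\delta_u^2\rangle\le CU_0\cdot\frac{p^2(\gamma+o(1))}{wV}=\Big(\frac{C\gamma}{V}+o(1)\Big)\ln N.\tag{5}$$

Now draw $\tau$ under $z$. Applying different flips to the data of different users still gives a probability law on transcripts. Hence $\mathbb E(1+\delta_u)=1$ and $\mathbb E(1+\delta_u)(1+\delta'_{u'})=1$ for $u\ne u'$ and any two flips. The variables $\langle\delta_u\rangle$ are therefore centred and uncorrelated, and by (5) their sum has variance $O(\ln N)$.

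By Jensen's and Chebyshev's inequalities, with probability $1-o(1)$,
$$\Big\langle\prod_u(1+\delta_u)\Big\rangle\ge\exp\Big(\sum_u\langle\delta_u\rangle-\big(\tfrac12+o(1)\big)\sum_u\langle\delta_u^2\rangle\Big)\ge N^{-C\gamma/(2V)-o(1)}.$$
Each flip has weight $O(1/N)$ and changes the prior by a bounded factor. So on this event the posterior probability of the true labelling is at most $\eta_N=N^{-1+C\gamma/(2V)+o(1)}=o(1)$.

The probability that an estimator is correct while its output has posterior at most $\eta_N$ is itself at most $\eta_N$. This completes the proof. ∎

## 4. Local-DP with Interaction: Algorithms

Both algorithms have the following form. Each user speaks once, and $\eta>0$ is a small constant.

> **Stage 1 (Rough labelling):** Run MaxSense on $\eta U_0$ users to obtain labels $\hat z$.
>
> **Stage 2 (Verification):** Test each label $\hat z_i$, and confirm it only if the data agree with it closely.
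>
> **Stage 3 (Repair):** Relabel the unconfirmed items, using $O(\eta)U_0$ users.

**Lemma 4.** *In a separable model, Stage 1 mislabels $o(N)$ items with probability $1-o(1)$.*

*Proof.* Each user receives public i.i.d. Bernoulli$(\theta/w)$ variables $H_i$. She releases, as $S$, the sign $+1$ if she likes an item with $H_i=1$ and $-1$ otherwise. Then
$$\mathbb E\Big[\Big(H_i-\frac\theta w\Big)S\Big]=\frac\theta w\Big(1-\frac\theta w\Big)2\hat\epsilon p\sum_k\alpha_kb_{kz_i}\prod_{j\ne i}\Big(1-\frac{\theta b_{kz_j}}N\Big)=\frac{2\theta\hat\epsilon}{N}(\mu_{z_i}+o(1)).$$
This statistic is bounded and has variance at most $\theta/w$. Average it over users, rescale, and choose the nearest $\mu_\ell$. By Bernstein's inequality each item is mislabelled with probability $N^{-\Omega(1)}$. Markov's inequality finishes the proof. ∎

### 4.1 The OR Sketch

Let $K=1$. In Stages 2 and 3 the user reports a sensing set of her own, biased towards those on which her OR equals one.

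> **Input:** A set $T\subseteq[N]$ and a constant $m>0$. Put $M=\lceil mw\rceil$, $\rho=\lambda/M$ and $a=(1-\rho)^M$, where $\lambda$ attains $\Gamma$.
>
> **Sketch generation:** The user keeps at most $M$ of her liked items in $T$. She pads them from a public list of $M$ dummies to a set $B$ of size exactly $M$.
>
> **Privatization:** Let $Q$ be the law of a set containing each item of $T$ and each dummy independently with probability $\rho$. She reports $H$ with probability
> $$Q(H)\,\frac{c-\mathbf 1\{H\cap B=\emptyset\}}{c-a}.$$

**Lemma 5.** *This sketch is $\epsilon$-DP. Suppose $\frac1N\sum_{i\in T}b_{z_i}\le m'$ for a constant $m'<m$. Then $\nu U_0$ users give estimates $\hat b_i$, $i\in T$, such that for each fixed $t>0$,*
$$\mathbb P\big[|\hat b_i-b_{z_i}|\ge t\big]\le N^{-\nu\Gamma t^2/(2m)+o(1)}.$$

*Proof. Privacy:* The normalizer does not depend on $B$, and $c/(c-1)=e^\epsilon$.

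*Performance:* Given $B$, item $i$ lies in $H$ with probability $\rho$ if $i\notin B$, and $\rho(1+\frac a{c-a})$ if $i\in B$. Truncation has probability $o(1)$ by Chebyshev's inequality, even given that $i$ is liked. So $\mathbb P[i\in B]=p(b_{z_i}+o(1))$.

Let $f_i$ be the fraction of reports containing $i$, and put $\hat b_i=\frac{c-a}{ap}(f_i/\rho-1)$. Its bias is $o(1)$. An error of $t$ requires a relative deviation $(t-o(1))pa/(c-a)=o(1)$ in a binomial count. The Chernoff exponent is therefore
$$(1-o(1))\,\frac{\nu U_0\rho}{2}\Big(\frac{tpa}{c-a}\Big)^2=\Big(\frac{\nu\Gamma t^2}{2m}-o(1)\Big)\ln N.\qquad∎$$

**Theorem 2.** *For $K=1$ and likes data, and for every $\epsilon>0$,*
$$C^*=\frac2\Gamma\sum_\ell\frac{\beta_\ell b_\ell}{\Delta_\ell^2}.$$

*Proof.* The lower bound is Theorem 1 with Lemma 3(a).

In Stage 2, apply Lemma 5 to each set $T=\{i:\hat z_i=\ell\}$ with its own users, taking
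$$m=\beta_\ell b_\ell+\eta,\qquad\nu=\frac{2(1+\eta)m}{\Gamma(\Delta_\ell-\eta)^2}.$$
Confirm $i$ if $|\hat b_i-b_\ell|<\eta$. A wrong label is confirmed with probability at most $N^{-1-\eta+o(1)}$, and a right label is rejected with probability $N^{-\Omega(1)}$. With high probability, then, all confirmed labels are right and only $o(N)$ items remain.

In Stage 3, apply Lemma 5 to the remaining items with $m=\eta$, $t=\frac12\min_\ell\Delta_\ell$ and $\nu=4\eta/(\Gamma t^2)$. Choosing the nearest $b_\ell$ errs with probability at most $N^{-2+o(1)}$ per item. Adding the three stages and letting $\eta\to0$ gives the result. ∎

### 4.2 The Majority Sketch

For general $K$, the rough labels let each user identify her own class. She can then answer a question tailored to it.

> **Input:** Labels $\hat z$, a constant $m>0$, and a matrix $\Sigma^{(i)}\succeq0$ for each item, taken from a fixed finite list.
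>
> **Sketch generation:** The user counts her likes in each estimated cluster. She chooses the class $\hat k$ for which $(w\beta_\ell b_{\hat k\ell})_\ell$ is nearest to these counts. With fresh public independent vectors $G_i\sim\mathcal N(0,\Sigma^{(i)})$, she computes
> $$W=\sum_{i\text{ rated}}G_i(\hat k)(R_i-r_{\hat k\hat z_i}).$$
>
> **Privatization:** If the variance of $W$ given her data is below $mw$, she adds independent Gaussian noise to raise it to $mw$. She releases the sign of the result as $S$.

For likes data $r=0$, so $W$ depends only on the liked items.

**Lemma 6.** *Suppose that $\hat z$ has $o(N)$ errors, and that $\frac1N\sum_iv_{k\hat z_i}\Sigma^{(i)}(k,k)\le m+o(1)$ for every $k$. Fix $g\in\mathbb R^K$ and $t>0$. Then $\nu U_0$ users give an estimate of $g^\top\Sigma^{(i)}y_{z_i}$ for each item with $s^2=g^\top\Sigma^{(i)}g>0$. It errs by at least $ts$ with probability at most*
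$$N^{-\nu\hat\epsilon^2t^2/(\pi m)+o(1)}.$$

*Proof.* Condition on the user's data, and let $q$ be the variance of $W$. Joint Gaussianity gives
$$\mathbb E[SG_i\mid\text{data}]=\hat\epsilon\sqrt{\frac2\pi}\;\frac{\mathbf 1\{i\text{ rated}\}\,(R_i-r_{\hat k\hat z_i})}{\sqrt{\max(q,mw)}}\;\Sigma^{(i)}e_{\hat k}.$$
Given that $i$ is rated, the law of large numbers shows that with probability $1-o(1)$, $\hat k$ is her true class and $q\le(m+o(1))w$. By bounded convergence,
$$\mathbb E[SG_i]=\hat\epsilon p\sqrt{\frac2{\pi mw}}\;\Sigma^{(i)}\big(y_{z_i}-(\alpha_kr_{k\hat z_i})_k+o(1)\big).$$
So a known affine function of the average of $X=Sg^\top G_i/s$ estimates the target with bias $o(1)$. An error of $ts$ requires that average to deviate by $(t-o(1))\hat\epsilon p\sqrt{2/(\pi mw)}$.

Since $|X|$ is the modulus of a standard Gaussian, $\ln\mathbb Ee^{x(X-\mathbb EX)}\le x^2/2+O(|x|^3)$ as $x\to0$. The Chernoff bound gives the claim. ∎

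**Theorem 3.** *For every separable model, either kind of data and every $\epsilon>0$,*
$$\frac{2V}{e^{2\epsilon}\Gamma}\le C^*\le\frac{\pi V}{\tanh^2(\epsilon/2)}.$$
*For ratings data with all $|2b_{k\ell}-1|\le\zeta$, we also have*
$$C^*\ge\frac{4\pi V}{(e^\epsilon-1)^2\,(1+\sqrt{\pi\zeta/2})^2}.$$

*Proof.* The lower bounds are Theorem 1 with Lemma 3(b) and (c). The algorithm is private because each user releases one sign.

Let $(\Sigma_\ell)$ attain (1). In Stage 2 take
$$\Sigma^{(i)}=\Sigma_{\hat z_i},\qquad m=V,\qquad\nu=\frac{(1+\eta)\pi V}{\hat\epsilon^2(1-\eta)^2}.$$
Confirm the label $\hat z_i=\ell$ if, for every $g=g_{\ell\ell'}$, the estimate of Lemma 6 is within $\eta s$ of $g^\top\Sigma_\ell y_\ell$.

If the true label is $\ell'$, the target differs from this value by $s^2\ge s$. The wrong label is thus confirmed with probability at most $N^{-1-\eta+o(1)}$. A right label is rejected with probability $N^{-\Omega(1)}$.

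In Stage 3 take $m=\eta$, with $\Sigma^{(i)}=I$ on the $o(N)$ unconfirmed items and $0$ elsewhere. Estimate the coordinates of $y_{z_i}$ and choose the nearest $y_\ell$. By Lemma 6, some $\nu=O(\eta)$ makes the error probability at most $N^{-2}$ per item. Let $\eta\to0$. ∎

Neither constant in Informal Theorem 2 can be improved. Theorem 2 attains $4e$. For $K=1$, so do ratings data in the limit of rare likes, since the two values of $V$ then agree to first order. Balanced ratings attain $4\pi$. In that limit, discarding the dislikes doubles $V$. An algorithm that does so, as MaxSense does, needs at least $2e/\pi\approx1.73$ times the optimal number of users.

## 5. Lower Bounds under Non-Adaptive Queries

A protocol is *non-adaptive* if each user sends one message, which depends only on her data, her own randomness and the public coins. Let $\bar b=\sum_\ell\beta_\ell b_\ell$ and $\Delta=\min_\ell\Delta_\ell$.

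**Theorem 4.** *Let $K=1$, with likes data and $CU_0$ users. The least expected number of mislabelled items over non-adaptive protocols is*
$$N^{1-C\Gamma\Delta^2/(8\bar b)+o(1)}.$$
*Adaptively, this expectation can be made $o(1)$ whenever $C>C^*$.*

For $L=2$ we have $8\bar b/(\Gamma\Delta^2)=4C^*$, which gives Informal Theorem 3.

*Proof.* The non-adaptive upper bound is Lemma 5 with $T=[N]$, $t=\Delta/2$ and $m\downarrow\bar b$.

For the lower bound, fix the public coins and all labels except $z_i$. Let $P,P'$ be the transcript laws for two values of $z_i$ at distance $\Delta$. They are product measures, with likelihood ratio $\prod_u(1+\delta_u)$, where $\mathbb E_P\delta_u=0$ and $\delta_u=O(p)$. Put $J_i=\sum_u\mathbb E_P\delta_u^2$.

Taylor expansion gives $\sum\sqrt{PP'}=e^{-(1/8+o(1))J_i}$. Under the law proportional to $\sqrt{PP'}$, the log-likelihood ratio $\Lambda$ has mean $o(J_i)$ and variance $O(J_i)$. Taking the expectation under that law,
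$$\sum\min(P,P')=\Big(\sum\sqrt{PP'}\Big)\,\mathbb Ee^{-|\Lambda|/2}\ge e^{-(1/8+o(1))J_i-O(\sqrt{J_i})}.$$
Up to a constant factor, this bounds from below the conditional error probability on item $i$.

The quantity $J_i$ is independent of $z_i$. Moreover, changing $z_i$ leaves $D_i$ unchanged and alters each $\mathbb EF$ by a factor $1+O(p)$. Lemma 3(a) therefore gives
$$\bar b\sum_i\mathbb EJ_i=\mathbb E\sum_ib_{z_i}J_i\le(C\Gamma\Delta^2+o(1))N\ln N.$$
Jensen's inequality completes the lower bound.

For the adaptive claim, it suffices to show that Stages 1 and 2 each produce only $o(N)$ inaccurate estimates, except with probability $O(N^{-2})$. An inaccurate estimate is a deviation of order $1/N$ in the average of a bounded statistic.

A signed sum of $j$ such statistics from one user has variance $O(j/w)$. In Stage 1 this holds because $S^2=1$, and in Stage 2 because the law of $H$ is at most $e^\epsilon Q$. By Bernstein's inequality, any $j$ estimates from one group of users are all inaccurate with probability at most $N^{-c_0j+o(1)}$, where $c_0>0$ does not depend on $j$.

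Taking the $j$-th factorial moment, more than $N^{1-c_0/2}$ estimates are inaccurate with probability at most $N^{-c_0j/2+o(1)}$. Choose $j$ large. ∎

## 6. Conclusion

For one class of users holding lists of likes, the MaxSense question is exactly optimal at every privacy level, provided it is released appropriately. Balanced ratings favour a majority instead. The main open problem is the exact constant for biased ratings and for several user classes at fixed $\epsilon$. We also do not know whether the factor four of Theorem 4 persists when success is measured by the probability of exact recovery.

## Appendix A. Proof of Lemma 1

The case $n=1$ is Cauchy–Schwarz, so let $n\ge2$. Let $\kappa$ be the supremum of $\mathbb ES_+$ over centred summands with $\mathbb EX^2\le1/n$. By weak compactness and uniform integrability it is attained. Fix a maximizer $X$; by scaling, $\mathbb EX^2=1/n$. We must show that $\kappa\le\kappa_n$.

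Put
$$h=\sqrt{2-1/n},\qquad D=2/h,\qquad s_g(t)=\frac{\sinh(gt/2)}{gt/2}.$$
For $0\le g\le D$, the power series and the product formula for $\sinh$ give
$$s_D-s_g\ge\frac{(D^2-g^2)t^2}{24},\qquad\frac{s_g}{s_D}\ge e^{-(D^2-g^2)t^2/24}.\tag{6}$$

**Step 1: First-order conditions.** Let $Z=-(X_2+\dots+X_n)$, and put
$$\Psi(x)=\mathbb E(x-Z)_+,\qquad R(x)=\Psi(x)-\tfrac\kappa2(x^2+h^2).$$
Then $\mathbb ER(X)=0$. Every centred law satisfies $\mathbb ES_+\le\frac\kappa2(1+\mathbb ES^2)$, with equality at the maximizer. Mixing in a small amount of the centred law on $\{x',x\}$, where $x'<0<x$, shows that $R(x)/x\le R(x')/x'$. Hence for some $q$,
$$\Psi(x)\le qx+\tfrac\kappa2(x^2+h^2)\quad\text{for all }x,\tag{7}$$
with equality on the support of $X$.

A convex function that touches a smooth majorant is differentiable there. So at support points, $\mathbb P[Z<x]=\mathbb P[Z\le x]=q+\kappa x$. For support points $x<x'$, this and integration by parts give
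$$\mathbb P[x<Z<x']=\kappa(x'-x),\qquad\mathbb E[Z\mid x<Z<x']=\frac{x+x'}2.\tag{8}$$

Since $\Psi(x)\ge x_+$, evaluating (7) at $\pm h$ gives $\max(q,1-q)\le\kappa h$. As $0\le q+\kappa x\le1$ on the support, we get $|X|\le h$.

If $(x,x')$ is a gap in the support, then $\mathbb E(X-x)(X-x')\ge0$ gives $-xx'\le1/n$. Combined with $(h+x)(h-x')\ge0$, this yields $x'-x\le D$.

**Step 2: Exponential tilting.** Let $\phi(t)=\mathbb Ee^{tX}$ and $\Phi(t)=\mathbb E[e^{tS};S>0]/\phi(t)^n\in[0,1]$. Take $X,X',Z$ independent, with $X'$ a copy of $X$, and put $G=|X-X'|$. Differentiating and symmetrizing, as in Russo's formula,
$$\Phi'(t)=n\phi^{-n-1}\,\mathbb E\big[(X'-X)e^{t(X+X'-Z)};\ X<Z<X'\big].$$
Cut $[X,X']$ at support points into pieces of length at most $G\wedge D$. By (8) and Jensen's inequality, each piece $[y,y']$ satisfies
$$\mathbb E[e^{-tZ};\,y<Z<y']\ge\frac{\kappa}{s_{G\wedge D}}\int_y^{y'}e^{-tz}\,dz.$$
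Therefore
$$\Phi'(t)\ge\frac{\kappa n}{2}\,\phi^{-n-1}\,\mathbb E\Big[G^2e^{t(X+X')/2}\,\frac{s_G+(s_D-s_G)_+}{s_D}\Big].$$
Note that $\frac12\mathbb E[G^2e^{t(X+X')/2}s_G]=\phi'(t)/t$. Integrating over $\mathbb R$ and using (6),
$$\frac1\kappa\ge J(\phi)+\frac A{24}\cdot\frac n2\,\mathbb E[G^2(D^2-G^2)],\qquad A=\inf_{x\in\mathbb R}\int\frac{t^2e^{xt}}{s_D\,\phi^{n+1}}\,dt.\tag{9}$$
Here, by an integration by parts,
$$J(\phi):=\int\frac{n\phi'}{t\,s_D\,\phi^{n+1}}\,dt=\int(1-\phi^{-n})\frac{\cosh(Dt/2)}{t^2s_D^2}\,dt.$$

**Step 3: Comparison with a two-point law.** Put $m_3=n\mathbb EX^3$ and $P(x)=x^2-m_3x-1/n$. Let $x_1<0<x_2$ be the roots of $P$, and $d=x_2-x_1$, so that $d^2=m_3^2+4/n$.

The centred law on $\{x_1,x_2\}$ has the same first three moments as $X$. Let $\phi_*$ be its moment generating function. Interpolate $e^{tx}$ by a cubic with double nodes at $x_1$ and $x_2$. The Hermite–Genocchi formula for the remainder and Jensen's inequality give
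$$\phi-\phi_*\ge\frac{t^4}{24}\,\mathbb E\big[P(X)^2e^{t(2m_3+X)/5}\big].$$
Also $\phi_*^{-n}-\phi^{-n}\ge n(\phi-\phi_*)\phi^{-n-1}$ and $\cosh(Dt/2)\ge s_D$. Hence
$$J(\phi)\ge J(\phi_*)+\frac A{24}\,n\mathbb EP(X)^2.$$
Direct expansion gives $\frac n2\mathbb EG^2=1$ and $\frac n2\mathbb EG^4=n\mathbb EP(X)^2+d^2$. So (9) becomes
$$\frac1\kappa\ge J(\phi_*)+\frac A{24}(D^2-d^2).\tag{10}$$

**Step 4: The two-point integral.** Let $\lambda/n$ and $\mu/n$ be the masses at $x_2$ and $x_1$. Reflecting $X$ if necessary, assume $\lambda\le\mu$. Then $d^2=1/\lambda+1/\mu$ and $x_2^2=1/\lambda-1/n$.

Since $\mathbb E(X-x_1)^2(X-x_2)=0$, we have $x_2\le h$, and so $\lambda\ge\frac12$. Thus $d\le D$, with equality at $\lambda=\frac12$.

Substituting $y=\lambda e^{td}/\mu$ gives a Beta integral:
$$I(\lambda):=\int e^{m_3t/2}\phi_*^{-n-1}\,dt=\frac{n^{n+1/2}\,\mathrm B(\lambda+\frac12,\mu+\frac12)}{\lambda^\lambda\mu^\mu},\qquad I(\tfrac12)=\frac1{\kappa_n}.$$
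Let $T$ have density proportional to this integrand. Since $n\phi_*'=te^{m_3t/2}s_d$, inequality (6) and Jensen's inequality give
$$J(\phi_*)\ge I(\lambda)\exp\big(-(D^2-d^2)\,\mathbb ET^2/24\big).$$

Let $\psi$ be the digamma function. Binet's formula and the duplication formula give
$$\vartheta(x):=\psi(x+\tfrac12)-\ln x=\int_0^\infty\frac{\nu(du)}{u^2+x^2},\qquad\nu(du)=\frac{2u\,du}{e^{2\pi u}+1}.$$
The mass of $\nu$ is $1/24$, so Cauchy–Schwarz gives $\vartheta^2\le-\vartheta'$ on $[\frac12,\infty)$.

The same substitution shows that $d\cdot T$ has the law of $\ln(Y_1/\lambda)-\ln(Y_2/\mu)$, for independent Gamma variables of shapes $\lambda+\frac12$ and $\mu+\frac12$. Hence
$$d^2\,\mathbb ET^2=d^2+\vartheta'(\lambda)+\vartheta'(\mu)+(\vartheta(\lambda)-\vartheta(\mu))^2\le d^2.$$

Along $\mu=n-\lambda$ we have $(\ln I)'=\vartheta(\lambda)-\vartheta(\mu)$, and
$$\frac{\vartheta(\lambda)-\vartheta(\mu)}{\lambda^{-2}-\mu^{-2}}=\int\frac{\nu(du)}{(1+u^2/\lambda^2)(1+u^2/\mu^2)}\ge\frac{\vartheta(\frac12)-\vartheta(1)}3=\ln2-\frac23,$$
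because $\lambda\ge\frac12$ and $\mu\ge1$. Integrating from $\frac12$ to $\lambda$ gives $\ln(\kappa_nI(\lambda))\ge(\ln2-\frac23)(D^2-d^2)$. Since $1/\kappa_n\le\sqrt{2e}$,
$$J(\phi_*)\ge\frac1{\kappa_n}-\sqrt{2e}\Big(\frac1{24}-\ln2+\frac23\Big)(D^2-d^2)\ge\frac1{\kappa_n}-0.0355\,(D^2-d^2).\tag{11}$$

**Step 5: Bounding $A$.** Let $Y$ have density $\frac2{\sqrt\pi}t^2e^{-t^2}$, so that $\mathbb EY=0$ and $\mathbb EY^2=\frac32$. Since $X^2\le2$, convexity in $X^2$ gives
$$\mathbb E\phi(Y)=\mathbb E\big[(1+X^2/2)e^{X^2/4}\big]\le1+\frac{\sqrt e-1/2}{n}\le1+\frac{1.15}n.$$
Also $\ln s_D\le t^2/9$, because $D^2\le8/3$, and $(1+1.15/n)^{n+1}$ decreases in $n$. Jensen's inequality under the law of $Y$ gives
$$A\ge\frac{\sqrt\pi}2\,e^{4/3}\,(1.575)^{-3}>0.86.$$
Thus $A/24>0.0358$, and (10) and (11) give $1/\kappa\ge1/\kappa_n$. ∎

## References

1. J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.
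2. J. Acharya, Y. Liu, Z. Sun. Discrete distribution estimation under user-level local differential privacy. arXiv:2211.03757.
3. R. Ahlswede, G. O. H. Katona. Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.* 32, 1978.
4. H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.
5. S. Banerjee, N. Hegde, L. Massoulié. The price of privacy in untrusted recommendation engines. arXiv:1207.3269.
6. L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 2020.
7. H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.* 30, 1959.
8. J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA* 113, 2018.
9. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
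10. Z. Li, A. Prokhorov. Improved semi-parametric bounds for tail probability and expected loss: theory and applications. arXiv:2404.02400.
11. Maximizing the sum of squared degrees in every fixed rank. Preprint, arXiv:2612.24469.
12. M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523.
13. S. Wang et al. PrivSet: set-valued data analyses with local differential privacy. INFOCOM, 2018.
14. S. Wang et al. Set-valued data publication with local privacy: tight error bounds and efficient mechanisms. *PVLDB* 13, 2020.
15. H. Yamamoto, K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inf. Theory* 25, 1979.
16. M. Ye, A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. *Electron. J. Stat.* 13, 2019.
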